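\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Mhat}{\widehat{M}}
\newcommand{\Uhat}{\widehat{U}}
\newcommand{\That}{\widehat{\theta}}
\newcommand{\Ttil}{\widetilde{\theta}}
\newcommand{\rootn}{\sqrt{n}}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{cond}{Condition}

\title{A short proof of the bootstrap expansion for\\
model-free weighted envelope estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{eck2020} says that bootstrapping a weighted average
of envelope estimators agrees, up to explicit remainders, with bootstrapping the
envelope estimator of the true dimension. Its proof imports a second order
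comparison of minima over different Grassmannians. We give a self-contained
proof from one determinant identity. It needs no information on where the
minimizers lie, not even their consistency. A few more lines improve the
remainder from $O_P(n^{1/2-C})$ to the optimal $O_P(n^{-C})$. We also show that
the companion theorem for the 1D algorithm is false as stated, and we prove it
under a nondegeneracy condition.
\\[1em]
\textbf{Keywords}: envelope methodology; model averaging; nonparametric
bootstrap; Schur complement
\end{abstract}

\section{Introduction}

Let $\Ttil$ estimate $\theta\in\R^p$ from independent observations
$X_1,\ldots,X_n$, with
\begin{equation}\label{context}
  \rootn(\Ttil-\theta)=O_P(1).
\end{equation}
An envelope estimator projects $\Ttil$ onto an estimate of a subspace that
contains $\theta$, in order to discard noise in the other directions
\citep{cook2010,found}. The dimension $u$ of this subspace is unknown.
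\citet{eckcook} averaged over all dimensions in multivariate linear regression,
and \citet{zhangmai} introduced criteria for choosing $u$ without a likelihood.
\citet{eck2020} combined the two ideas. His Theorem~1 compares the bootstrap of
the averaged estimator with the bootstrap at dimension $u$ when the subspaces are
fitted by full Grassmannian (FG) optimization. His Theorem~2 asserts the same for
the 1D algorithm of \citet{algo}. A later version appeared as \citet{eck2023};
our references are to the 2020 text only.

The difficulty in Theorem~1 is to show that a fit of dimension $k>u$ lowers the
objective by only $O_P(n^{-1})$. In the normal linear model, \citet{eckcook}
compare each fit with the full model and apply Wilks' theorem. In general,
\citet{eck2020} takes the bound from the proof of selection consistency in
\citet{zhangmai}, whose approach works through the $\rootn$-consistency and local
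optimality of the sample minimizers. This is delicate, because the population
minimizer is not unique when $u<k<p$.

In this paper we avoid studying the minimizers. No fit is better than the full
model, and the best fit of dimension $u$ is at least as good as the true
envelope. So it is enough to compare two fixed subspaces, the true envelope and
$\R^p$, and a Schur complement shows that their objective values differ by a
quadratic error. The comparison with the full model and the bound on the weights
by their ratios come from \citet{eckcook}. Our identity rearranges a splitting of
the objective found in \citet[Section~3.1]{algo} and in the supplement of
\citet{eckcook}. What we add is its use as an upper bound at the true envelope,
which replaces both Wilks' theorem and the asymptotic theory of the minimizers.
The whole proof consists of Lemma~\ref{lem:schur}, Lemma~\ref{lem:FG} and a
triangle inequality.

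\section{Envelope properties}

Fix symmetric $p\times p$ matrices $M>0$ and $U\geq0$. We write $|\cdot|$ for
the determinant, equal to $1$ for an empty matrix, and $\|\cdot\|$ for the
Euclidean or spectral norm.

\begin{defn}[Envelope; \citealp{cook2010}]
A subspace reduces $M$ if it and its orthogonal complement are both invariant
under $M$. The envelope $\E$ is the smallest subspace that reduces $M$ and
contains $\spn(U)$.
\end{defn}

Let $u=\dim\E$, and let $Q$ be the orthogonal projection onto $\E^\perp$, so that
$QM=MQ$ and $QU=0$. For $A>0$, $B\geq0$ and $G\in\R^{p\times k}$ with
$G^TG=I_k$, the envelope objective and its excess over the full model are
\begin{align*}
  J(G;A,B)&=\log|G^TAG|+\log|G^T(A+B)^{-1}G|,\\
  D(G;A,B)&=J(G;A,B)-J(I_p;A,B).
\end{align*}

\begin{lem}\label{lem:schur}
Complete $G$ to an orthogonal matrix $(G,G_0)$ and put
\[
  K=G_0^TAG\,(G^TAG)^{-1}G^TAG_0,\qquad S=G_0^TAG_0-K,\qquad R=K+G_0^TBG_0 .
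\]
Then
\begin{equation}\label{identity}
  D(G;A,B)=\log|I+S^{-1/2}RS^{-1/2}|.
\end{equation}
Hence $0\leq D(G;A,B)\leq\|A^{-1}\|\tr R$, and $D(G;A,B)=0$ exactly when
$\spn(G)$ reduces $A$ and contains $\spn(B)$.
\end{lem}

All proofs are in the Supplementary Materials that follow the Discussion.

\section{Weighted envelope methodology}

The inputs are $\Ttil$ and symmetric estimators $\Mhat>0$ and $\Uhat\geq0$ of $M$
and $U$.

\begin{cond}\label{cond:rates}
The bound \eqref{context} holds, and
\[
  \Mhat-M=O_P(n^{-1/2}),\qquad \Uhat-U=O_P(n^{-1/2}),\qquad
  Q\Uhat Q=O_P(n^{-1}).
\]
\end{cond}

In the setting of Eck's Theorem~1 (his Sections~3.1 and~4.2), $\Ttil$ and $\Mhat$
are $\rootn$-consistent, $U=\theta\theta^T$ and $\Uhat=\Ttil\Ttil^T$.
Condition~\ref{cond:rates} is then automatic, since $Q\Ttil=Q(\Ttil-\theta)$. For
the same reason it allows $U=LL^T$ and $\Uhat=\widehat L\widehat L^T$ with any
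$\rootn$-consistent estimator $\widehat L$ of a matrix $L$.

For $k=0,\ldots,p$, each method below supplies a matrix
$\widehat G_k\in\R^{p\times k}$ with orthonormal columns and a score $\ell_k$,
with $\ell_0=0$. Given a constant $C>0$, set
\begin{equation}\label{weights}
  \That_k=\widehat G_k\widehat G_k^T\Ttil,\qquad
  w_k=\frac{n^{-Ck}e^{-n\ell_k}}{\sum_{j=0}^p n^{-Cj}e^{-n\ell_j}},\qquad
  \That_w=\sum_{k=0}^pw_k\That_k .
\end{equation}
Thus $w_k$ is proportional to $\exp\{-n\mathcal I_n(k)\}$, where
$\mathcal I_n(k)=\ell_k+Ck\log(n)/n$ is the criterion of \citet{zhangmai}. Ties
between minimizers may be broken in any measurable way.

\subsection{Estimation via full Grassmannian optimization}

Here $\widehat G_k$ minimizes $J(G;\Mhat,\Uhat)$ subject to $G^TG=I_k$, and
$\ell_k$ is the minimum value.

\subsection{Estimation via the 1D algorithm}

For an orthogonal matrix $(g_1,\ldots,g_p)$, write $H_j=(g_j,\ldots,g_p)$ and
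\[
  W_j=H_j\{H_j^T(A+B)H_j\}^{-1}H_j^T,\qquad
  \phi_j(g)=\log(g^TAg)+\log(g^TW_jg).
\]
Call the matrix a \emph{run} for $(A,B)$ if each $g_j$ minimizes $\phi_j$ over
the unit vectors in $\spn(H_j)$, and call $f_j=\phi_j(g_j)$ its values. This is
the algorithm of \citet{algo}; the ``argmax'' in \citet{eck2020} is a misprint.
The 1D method takes a run for $(\Mhat,\Uhat)$ and sets
$\widehat G_k=(g_1,\ldots,g_k)$ and $\ell_k=f_1+\cdots+f_k$. For this method only,
we need a second condition.

\begin{cond}\label{cond:1D}
Every run for $(M,U)$ has $f_j<0$ for all $j\leq u$.
\end{cond}

Eck's proof of his Theorem~2 treats these inequalities as always true.
Section~\ref{sec:counter} shows that they can fail.

\subsection{Consistency properties of the weights}

\begin{lem}\label{lem:FG}
Under Condition~\ref{cond:rates} there is $c>0$, depending only on $(M,U)$, such
that the FG weights satisfy
\begin{equation}\label{rates}
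  w_k=O_P(n^{-C})\quad(k>u),\qquad w_k=O_P(n^{Cu})\,e^{-cn}\quad(k<u).
\end{equation}
\end{lem}

\begin{lem}\label{lem:1D}
Under Conditions~\ref{cond:rates} and~\ref{cond:1D}, the same conclusion holds
for the 1D weights.
\end{lem}

\section{Bootstrapping weighted envelope estimators}

\subsection{Nonparametric bootstrap}

A star marks a statistic recomputed from $n$ draws with replacement from the
data. Orders in probability refer to the joint law of data and resample. By
Markov's inequality, they also hold conditionally on the data, in probability.

We ask that $(\Ttil^*,\Mhat^*,\Uhat^*)$ satisfy Condition~\ref{cond:rates} too,
with the same $(\theta,M,U)$. In Eck's setting this says only that
$\rootn(\Ttil^*-\Ttil)$ and $\rootn(\Mhat^*-\Mhat)$ are $O_P(1)$. He uses this
tacitly when he repeats his estimates for the resampled data.
Section~\ref{sec:scalar} shows that it cannot be omitted.

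\subsection{For full Grassmannian optimization}

\begin{thm}[{\citealp[Theorem~1]{eck2020}}]\label{thm:FG}
Suppose that the original and the resampled statistics satisfy
Condition~\ref{cond:rates}. There is $c>0$, depending only on $(M,U)$, such that
for every $C>0$ the FG estimators satisfy
\begin{equation}\label{main}
  \rootn(\That_w^*-\That_w)=\rootn(\That_u^*-\That_u)
  +O_P(n^{1/2-C})+O_P(n^{Cu+1/2})\,e^{-cn}.
\end{equation}
\end{thm}

\begin{cor}\label{cor:sharp}
If also $\Uhat=\Ttil\Ttil^T$, the total remainder in \eqref{main} is
$O_P(n^{-C})$.
\end{cor}

\noindent\textbf{Remarks}:
\begin{itemize}
\item[1.] Eck writes the last factor in \eqref{main} as $\exp\{-n|O_P(1)|\}$. The
constant $c$ makes the intended exponential decay explicit. His assumption that
$\Ttil$ is asymptotically normal is not needed.
\item[2.] By Corollary~\ref{cor:sharp}, the remainder vanishes for every $C>0$,
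whereas \eqref{main} gives this only for $C>1/2$. The gain comes from the
$\rootn$-consistency of the overfitted estimators, a familiar device in
likelihood-based averaging; see, for example, \citet{wang}.
\end{itemize}

\subsection{For the 1D algorithm}

\begin{thm}\label{thm:1D}
Under the hypotheses of Theorem~\ref{thm:FG} and Condition~\ref{cond:1D}, the 1D
estimators satisfy \eqref{main} for some $c>0$. If $\Uhat=\Ttil\Ttil^T$, the
total remainder is $O_P(n^{-C})$.
\end{thm}

\section{Examples}

These examples test the hypotheses and are not used in the proofs. Let
\[
  \Delta_n=\rootn(\That_w^*-\That_w)-\rootn(\That_u^*-\That_u).
\]
We use the bootstrap central limit theorem \citep[Theorem~2.1]{bickel}: for
i.i.d.\ real observations of variance $1$, the conditional law of
$\rootn(\bar X^*-\bar X)$ converges almost surely to $N(0,1)$.

\subsection{A scalar normal mean}\label{sec:scalar}

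Let the $X_i$ be $N(0,1)$, with $\theta=U=u=0$ and $\Mhat=M=1$. Both methods give
$\That_u=0$, $\That_w=w_1\Ttil$ and $w_1/w_0=n^{-C}(1+\Uhat)^n$. Let $Z$ and $Z'$
be independent standard normal variables.

For $\Ttil=\bar X$ and $\Uhat=\bar X^2$, the variable $n^C\Delta_n$ converges in
law to $(Z+Z')e^{(Z+Z')^2}-Ze^{Z^2}$, which is almost surely nonzero. So the rate
in Corollary~\ref{cor:sharp} is optimal.

For $\Ttil=\bar X$ and $\Uhat=\bar X^2+n^{-1/2}$, both $w_1$ and $w_1^*$ tend to
$1$. Then $\Delta_n$ converges in law to $Z'$, and \eqref{main} fails for
$C>1/2$. So an arbitrary $\rootn$-consistent $\Uhat$ is not enough.

Finally, let $\Ttil=\bar X+\mathbf 1\{\text{the sample has a tie}\}$ and
$\Uhat=\Ttil^2$. Then $\Ttil=\bar X$ almost surely, but the resample has a tie
with probability $1-n!/n^n$. Hence $\Delta_n/\rootn\to1$ in probability, and
\eqref{main} fails for every $C$. So a hypothesis on the resampled statistics is
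necessary.

\subsection{A counterexample for the 1D algorithm}\label{sec:counter}

Let the $X_i$ be $N(\theta,M)$ with
\[
  \theta=\begin{pmatrix}2\\0\end{pmatrix},\qquad
  M=\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad U=\theta\theta^T .
\]
Take $\Ttil=t=\bar X$, $\Mhat=M$ and $\Uhat=tt^T$. Condition~\ref{cond:rates}
holds with and without stars, and $u=2$ because $\theta$ is not an eigenvector of
$M$. For $g=(\cos\alpha,\sin\alpha)^T$ put
$g_\perp=(-\sin\alpha,\cos\alpha)^T$, $s=\sin\alpha\cos\alpha$ and
$r=g_\perp^Tt$. The first step minimizes
\[
  F(\alpha,t)=|M+tt^T|\,e^{\phi_1(g)}=(1+s)(1-s+r^2).
\]
Since $s\geq-1/2$,
\[
  F(\alpha,\theta)=1+(4+4s-\cos^2\alpha)\sin^2\alpha\geq1+\sin^2\alpha .
\]
So at $t=\theta$ the only minimizer modulo $\pi$ is $\alpha=0$, and the
minimizers tend to $0$ as $t\to\theta$. Near $(0,\theta)$ we have
$F=1-\alpha^2+(t_2-2\alpha)^2$ up to third order terms, and
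$\partial_\alpha^2F(0,\theta)=6$. The implicit function theorem gives, at the
minimizer,
\[
  \alpha=2t_2/3+O(\|t-\theta\|^2),\qquad r=-t_2/3+O(\|t-\theta\|^2).
\]
Therefore $f_1\to-\log(19/4)$ in probability, while
$f_2=-\log\{1+r^2/(1-s)\}=O_P(n^{-1})$. In the population $f_2=0$, so
Condition~\ref{cond:1D} fails.

It follows that $w_0$ is exponentially small, $w_2=O_P(n^{-C})$ and $w_1\to1$ in
probability. As $\That_1-\That_2=-rg_\perp$, and the same calculation applies to
$t^*=\bar X^*$,
\[
  \Delta_n=\tfrac13\rootn\,(t_2^*-t_2)\,(0,1)^T+o_P(1).
\]
The second coordinate converges in law to $N(0,1/9)$. Thus Theorem~2 of
\citet{eck2020} fails for every $C>1/2$, including the recommended $C=1$. The 1D
criterion also selects dimension $1$ with probability tending to one. So his
Lemma~3, and the 1D selection theorem of \citet{zhangmai} (Theorem~2 of their
arXiv version), need an extra hypothesis as well.

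\section{Discussion}

For FG optimization, a lower bound on the overfitted scores and an upper bound on
the score at $u$ suffice, and \eqref{identity} provides both. The identity is
deterministic, so resampling needs no separate argument, and any resampling scheme
that satisfies Condition~\ref{cond:rates} is covered. The 1D algorithm differs
because it can capture $\spn(U)$ in fewer than $u$ steps, after which its
criterion has nothing left to gain. Like the original statement, \eqref{main} is
an expansion in probability. Convergence of bootstrap variances would need
uniform integrability in addition.

\section*{Supplementary Materials: proofs of technical results}

\subsection*{The main theorem}

\begin{proof}[Proof of Lemma~\ref{lem:schur}]
In the basis $(G,G_0)$, the matrix $S$ is a Schur complement of $A$, and
$S+R=G_0^T(A+B)G_0$. The block inverse and determinant formulas give
\[
  S^{-1}=G_0^TA^{-1}G_0,\qquad |G^TAG|=\frac{|A|}{|S|},\qquad
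  |G^T(A+B)^{-1}G|=\frac{|S+R|}{|A+B|}.
\]
Since $J(I_p;A,B)=\log|A|-\log|A+B|$, we get $D=\log|S+R|-\log|S|$, which is
\eqref{identity}. Both summands of $R$ are positive semidefinite. Applying
$0\leq\log(1+x)\leq x$ to the eigenvalues of $S^{-1/2}RS^{-1/2}$ gives
$0\leq D\leq\tr(S^{-1}R)\leq\|A^{-1}\|\tr R$. Finally, $D=0$ exactly when $R=0$,
that is, when $G_0^TAG=0$ and $BG_0=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:FG}]
Let $d_k=\ell_k-\ell_p$, the minimum of $D(G;\Mhat,\Uhat)$ over $G^TG=I_k$. By
\eqref{weights},
\begin{equation}\label{ratio}
  w_k\leq w_k/w_u=n^{C(u-k)}\,e^{nd_u}\,e^{-nd_k}.
\end{equation}
Apply Lemma~\ref{lem:schur} to $(\Mhat,\Uhat)$, with $G$ a fixed orthonormal
basis of $\E$. Then $G_0^T\Mhat G=G_0^T(\Mhat-M)G=O_P(n^{-1/2})$, so
$K=O_P(n^{-1})$. Also $G_0^T\Uhat G_0=O_P(n^{-1})$, because $G_0=QG_0$. Hence
\begin{equation}\label{oracle}
  d_u\leq\|\Mhat^{-1}\|\tr R=O_P(n^{-1}),
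\end{equation}
and $e^{nd_u}=O_P(1)$. For $k>u$, the claim follows from \eqref{ratio} and
$d_k\geq0$.

For $k<u$, Lemma~\ref{lem:schur} and the minimality of $\E$ show that
$D(\cdot\,;M,U)$ is positive on the compact set $\{G:G^TG=I_k\}$. Its minimum
$\delta_k$ is therefore positive. Since $D$ is jointly continuous,
$d_k\to\delta_k$ in probability. Choose $c>0$ below all these $\delta_k$. Then
$e^{-nd_k}\leq e^{-cn}$ with probability tending to one, and \eqref{ratio} gives
the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FG}]
Every $\That_k$ is an orthogonal projection of $\Ttil$, so
\begin{equation}\label{triangle}
  \|\That_w-\That_u\|\leq\sum_{k\neq u}w_k\|\That_k-\That_u\|
  \leq2\|\Ttil\|\sum_{k\neq u}w_k=O_P(n^{-C})+O_P(n^{Cu})\,e^{-cn}
\end{equation}
by Lemma~\ref{lem:FG}. The starred statistics satisfy the hypothesis of that
lemma, so the same bound holds for $\|\That_w^*-\That_u^*\|$. Subtracting the two
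differences and multiplying by $\rootn$ gives \eqref{main}.
\end{proof}

\subsection*{The additional results}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Let $k\geq u$. Extend an orthonormal basis of $\E$ by $k-u$ orthonormal
eigenvectors of $M$ in $\E^\perp$. The resulting $G$ still has $G_0^TMG=0$ and
$G_0=QG_0$, so the proof of \eqref{oracle} gives $d_k=O_P(n^{-1})$. At
$G=\widehat G_k$, identity \eqref{identity} and $\|S\|\leq\|\Mhat\|$ give
\[
  e^{d_k}-1\geq\tr(S^{-1}R)\geq\|G_0^T\Ttil\|^2/\|\Mhat\|
  =\|\Ttil-\That_k\|^2/\|\Mhat\|.
\]
Thus $\That_k-\That_u=O_P(n^{-1/2})$ for $k>u$. Use this in the first sum of
\eqref{triangle}, with and without stars. The terms with $k<u$ remain
exponentially small.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:1D}]
Being a run is a closed condition on $(A,B,g_1,\ldots,g_p)$, the values $f_j$ are
continuous, and the orthogonal group is compact. Hence there is $c>0$ such that
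every run for every $(A,B)$ near $(M,U)$ has $f_j\leq-c$ for all $j\leq u$.
Otherwise a limit of runs would violate Condition~\ref{cond:1D}. We work on the
event, of probability tending to one, that the sample run has this property. For
$k<u$ it gives $w_k\leq w_k/w_u\leq n^{Cu}e^{-cn}$.

Write $\approx$ for equality up to $O_P(n^{-1/2})$. We show by induction that
$Qg_j\approx0$ for $j\leq u$. Put
\[
  g=g_j,\qquad h=W_jg,\qquad a=g^T\Mhat g,\qquad b=g^Th,\qquad
  \Pi=H_jH_j^T=I-\sum_{i<j}g_ig_i^T .
\]
The quantities $1/a$, $1/b$ and $\|h\|$ are at most $\|\Mhat^{-1}\|$,
$\|\Mhat+\Uhat\|$ and $\|\Mhat^{-1}\|$ respectively, so they are $O_P(1)$. The
definition of $W_j$ and the Lagrange condition for $g$ give
\[
  \Pi(\Mhat+\Uhat)h=g,\qquad \Pi\Mhat g/a+h/b=2g,
\]
where the multiplier $2$ is found by taking the inner product with $g$. Multiply
both equations by $Q$. We have $Q\Pi\approx Q$ by the induction hypothesis, and
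$QM=MQ$, $QU=0$. The first equation becomes $Qh\approx M^{-1}Qg$, and the second
then becomes
\[
  (M/a+M^{-1}/b-2I)\,Qg\approx0 .
\]
Since $ab=e^{f_j}\leq e^{-c}$, the inequality of arithmetic and geometric means
shows that every eigenvalue of this symmetric matrix is at least
$2(ab)^{-1/2}-2\geq c$. So $Qg\approx0$, which completes the induction.

Because $\tr(I-Q)=u$,
\[
  \sum_{j>u}\|(I-Q)g_j\|^2=u-\sum_{j\leq u}\|(I-Q)g_j\|^2
  =\sum_{j\leq u}\|Qg_j\|^2=O_P(n^{-1}).
\]
As $\Uhat\geq0$, it follows for $j>u$ that
\begin{equation}\label{tail}
  g_j^T\Uhat g_j\leq2\|\Uhat\|\,\|(I-Q)g_j\|^2+2\|Q\Uhat Q\|=O_P(n^{-1}).
\end{equation}
The Cauchy--Schwarz inequality gives
$(g_j^TW_jg_j)\,g_j^T(\Mhat+\Uhat)g_j\geq1$, and so
\[
  -f_j\leq\log\left(1+\frac{g_j^T\Uhat g_j}{g_j^T\Mhat g_j}\right)=O_P(n^{-1}).
\]
For $k>u$ we conclude that
$w_k\leq n^{C(u-k)}\exp(-n\sum_{j=u+1}^kf_j)=O_P(n^{-C})$.
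\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1D}]
Use Lemma~\ref{lem:1D} in \eqref{triangle}, with and without stars. If
$\Uhat=\Ttil\Ttil^T$, then \eqref{tail} gives
$\|\That_k-\That_u\|^2=\sum_{j=u+1}^kg_j^T\Uhat g_j=O_P(n^{-1})$ for $k>u$. The
first sum in \eqref{triangle} is then $O_P(n^{-C-1/2})$.
\end{proof}

\end{document}
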